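# Bounding the Hit Rate of Similarity Caching: The TTL Approximation and the Kissing Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache may answer a request with a stored item that is merely close to the requested one. The stationary hit rate of the SIM-LRU and RND-LRU policies can be estimated by a TTL approximation, whose accuracy has so far been assessed by simulation. This paper determines the worst-case ratio between that estimate and the true hit rate, up to an additive constant. We assume independent requests, and acceptance probabilities that are a non-increasing function of the distance. For items in $\mathbb R^D$, every solution of the TTL equations is within a factor $\kappa_D+5$ of the hit rate, where $\kappa_D$ is the strict kissing number. For $D\ge2$, some solutions err by a factor arbitrarily close to $\kappa_D$, in either direction. We also show how far the estimate can be improved. Given a long enough trace, a linear program achieves every factor above $\sqrt{\kappa_D+5}$. For $D\ge 2$, no estimator based on a trace of any fixed length achieves a factor below $\sqrt{\kappa_D}$.

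## I. Introduction

Retrieval and inference systems often receive queries that differ little from earlier ones. A similarity cache keeps past queries with their answers, and reuses an answer when a new query is close enough. The idea appeared in image retrieval [3] and contextual advertising [4], and is now used for large language models [5], [6]. Two basic policies are SIM-LRU and its randomized version RND-LRU [4].

Ben Mazziane, Alouf, Neglia and Menasche [1] estimate the hit rate of these policies under the independent reference model (IRM). They give all items a common time-to-live (TTL), treat the presences of different items as independent, and solve the resulting fixed point equations. Their later paper [2] gives sufficient conditions for a solution to exist and for the iteration to converge. For exact caching, the TTL approximation is supported by limit theorems [7]–[9]. For similarity caching, we know of no bound on its error. Other theoretical work concerns competitive ratios [10], [11], offline optimization [5], [11], and the design of new policies [11].

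We show that the error is governed by one geometric parameter $\kappa$, the largest number of mutually dissimilar items that a single item can serve. In $\mathbb R^D$ it is at most the strict kissing number $\kappa_D$. Our results concern the stationary hit rate under the IRM, with acceptance probabilities that are a non-increasing function of the dissimilarity.

- Every solution of the TTL equations is within a factor $\kappa+5$ of the hit rate, whatever the popularities and the capacity (Theorem 1).
- For $D\ge2$, this factor cannot be lowered below $\kappa_D$ in either direction. The underestimate affects every iterate of the algorithm of [1]. The overestimate is attained by one solution, and in another example all solutions overestimate by a factor $\Omega(\sqrt{\kappa_D})$ (Theorem 2).
- For $D\ge2$, the best factor achievable from a request trace lies between $\sqrt{\kappa_D}$ and $\sqrt{\kappa_D+5}$ (Theorem 3).

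The worst-case factor can therefore be reduced to about its square root, and no method fed with measured popularities can go further.

Several ideas come from earlier work. For SIM-LRU, $\kappa$ is the independent kissing number of De, Khurana and Singh [12], who show that it is the optimal deterministic competitive ratio for online dominating set. Chierichetti, Kumar and Vassilvitskii [10] relate the competitive ratio of similarity caching to the geometry of the space. Bounding a stationary performance measure by a linear program is standard for queueing networks [13]. Limits of rare transitions are used to study similarity caches in [11].

Sec. II recalls the model and the approximation. Sec. III proves the guarantee, Sec. IV gives the lower bounds, and Sec. V lists what remains open.

## II. Background, Notation and Assumptions

**Table I: Notation**

| Variable | Description |
|---|---|
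| $I$, $N$, $C$ | catalogue, its size, and cache capacity ($1\le C<N$) |
| $\lambda_n$ | probability that a request is for item $n$ |
| $B(n,\rho)$ | items at dissimilarity at most $\rho$ from $n$, including $n$ |
| $d$, $q$, $R$ | threshold, acceptance function, random acceptance radius |
| $o_n$, $t$ | occupancy of item $n$, characteristic time |
| $\lambda^e_n$, $\lambda^r_n$ | insertion rate and refresh rate of item $n$ |
| $H$, $\hat H$, $L$ | hit rate, its TTL estimate, value of the linear program |

### A. Similarity Caching

The cache is an ordered list of at most $C$ items, called *keys*. On a request for $n$, RND-LRU finds the key $z$ closest to $n$, with ties broken by an order fixed for each $n$. With probability $q(\mathrm{dis}(n,z))$ the request is a hit and $z$ moves to the front. Otherwise it is a miss: $n$ is inserted at the front, and the last key is evicted if the list was full. SIM-LRU is the case where $q$ equals $1$ up to the threshold $d$.

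A request *uses* the key that serves it or that it inserts. A full cache always consists of the $C$ most recently used distinct keys. Two distinct items are *neighbours* if their dissimilarity is at most $d$. SIM-LRU never inserts a neighbour of a cached key.

### B. Our Assumptions

Requests are independent, with probabilities $\lambda_n>0$ summing to $1$. The dissimilarity is symmetric and vanishes exactly on pairs of equal items. The function $q$ is non-increasing, with $q(0)=1$ and $q=0$ beyond $d$. The hit rate $H$ is the probability of a hit under a stationary distribution of the cache. If there are several such distributions, our guarantees hold for each of them.

Let $R$ be a random variable on the finite set of values of $\mathrm{dis}$, with $\Pr(R\ge\rho)=q(\rho)$ for each such value $\rho$. We attach an independent copy of $R$ to each request. A request for $n$ is then a hit exactly when the cache meets $B(n,R)$.

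Let $\kappa$ be the largest number of items that lie in a ball $B(z,\rho)$ and have pairwise dissimilarities greater than $\rho$. Here $z$ ranges over $I$ and $\rho$ over the support of $R$.

Let $\kappa_D$ be the largest number of unit vectors in $\mathbb R^D$ with pairwise angles greater than $60^\circ$. We have $\kappa_2=5$ and $\kappa_3=12$ (see [12]), and $\kappa_D$ grows exponentially with $D$ [14]. For items in $\mathbb R^D$ with the Euclidean distance, $\kappa\le\kappa_D$. Indeed, if $n,m\in B(z,\rho)$ are more than $\rho$ apart, then $nm$ is strictly the longest side of the triangle $znm$, so the angle at $z$ exceeds $60^\circ$.

### C. TTL Approximation for Similarity Caching

Given occupancies $o\in[0,1)^I$, the approximation lets each item $n$ be cached independently with probability $o_n$. Let $\mathcal N_i[n]$ be the set of items that precede $i$ in the order of closeness to $n$. It contains $n$ unless $i=n$. Define

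$$\hat h_n=\sum_{i}q(\mathrm{dis}(n,i))\,o_i\prod_{m\in\mathcal N_i[n]}(1-o_m),\qquad \hat H=\sum_n\lambda_n\hat h_n,\tag{1}$$

$$\lambda^e_n=\lambda_n\frac{1-\hat h_n}{1-o_n},\qquad \lambda^r_n=\sum_i\lambda_i\,q(\mathrm{dis}(n,i))\prod_{m\in\mathcal N_n[i]}(1-o_m).\tag{2}$$

We take $\hat h_n$ from [2, Eq. (19)], which includes a factor $1-o_n$ absent from the formula printed in [1]. Note that $0<\lambda^e_n\le\lambda_n\le\lambda^r_n\le1$. For SIM-LRU, $\lambda^e_n$ is $\lambda_n$ times the product of $1-o_m$ over the neighbours $m$ of $n$.

A *solution* is a pair $(o,t)$ such that

$$\frac{o_n}{1-o_n}=\lambda^e_n\,\frac{e^{\lambda^r_nt}-1}{\lambda^r_n}\quad(n\in I),\qquad\sum_n o_n=C.\tag{3}$$

Let $G(o)$ be the occupancy vector obtained by computing the rates (2) from $o$ and then solving (3) with these rates held fixed. The *fixed point algorithm* starts from the LRU occupancies, which solve (3) with $\lambda^e_n=\lambda^r_n=\lambda_n$. It repeats $o\leftarrow\beta o+(1-\beta)G(o)$, with $\beta=1/2$ in [1] and any $\beta\in[0,1)$ in [2].

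## III. An Accuracy Guarantee for the TTL Approximation

We compare both the cache and its approximation with a linear program, built from inequalities that the two have in common.

### A. A Linear Program for the Hit Rate

Consider numbers $g(n,\rho)\in[0,1]$, for $n\in I$ and $\rho$ in the support of $R$, and write $g(n)=\mathbb E\,g(n,R)$. We call $g$ *feasible* if

$$g(n,\rho)\ \ge\ C\sum_{m\in B(n,\rho)}\lambda_m\bigl(1-g(n,\rho)-g(m)\bigr)^+\qquad\text{for all }n,\rho.\tag{4}$$

Let $L=L(\lambda)$ be the minimum of $\sum_n\lambda_ng(n)$ over feasible $g$. The constant $g=1$ is feasible. With one extra variable for each positive part, this is a linear program of size polynomial in $N$.

**Theorem 1.** *Under the assumptions of Sec. II-B, every stationary distribution of RND-LRU and every solution of (3) satisfy*

$$L\le H\le(\kappa+5)L,\qquad L\le\hat H\le(\kappa+5)L.$$

*In particular, $H/(\kappa+5)\le\hat H\le(\kappa+5)H$.*

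For a random set $S\subseteq I$, put

$$o_n=\Pr(n\in S),\qquad h(n,\rho)=\Pr\bigl(S\cap B(n,\rho)\ne\emptyset\bigr),\qquad h(n)=\mathbb E\,h(n,R).$$

Its hit rate is $H_S=\sum_n\lambda_nh(n)$, and the miss rate of item $n$ is $\mu_n=\lambda_n(1-h(n))$. We call $S$ *admissible* if

- **(A1)** $\sum_n o_n\le C$;
- **(A2)** $o_n\ge C\mu_n$ for all $n$;
- **(A3)** $h$ is feasible.

We show that the cache and its approximation are admissible, and then that $L\le H_S\le(\kappa+5)L$ for every admissible $S$.

### B. Occupancies and Hit Rates

**Lemma 1.** *The content of a stationary RND-LRU cache is admissible.*

*Proof.* Condition (A1) is clear. A request moves a key back by at most one position, so an inserted key is seen by each of the next $C$ requests. Let $S$ be the content seen by request $0$.

For $j=1,\dots,C$, consider the event that request $-j$ is a miss for $n$. Each of these events has probability $\mu_n$ and implies $n\in S$. They are disjoint, because a request for a cached item is a hit. This proves (A2).

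Next, let $E_j$ be the event that request $-j$ finds no key in $B(n,\rho)$ and inserts one. For $j=1,\dots,C$, these events are disjoint, and each implies $S\cap B(n,\rho)\neq\emptyset$. By stationarity,

$$h(n,\rho)\ge C\sum_{m\in B(n,\rho)}\lambda_m\Pr\bigl(S\cap B(n,\rho)=\emptyset,\ S\cap B(m,R)=\emptyset\bigr).$$

The last probability is at least $(1-h(n,\rho)-h(m))^+$, which proves (A3). ∎

**Lemma 2.** *Let $(o,t)$ be a solution. Then $t\ge C$. The set that contains each $n$ independently with probability $o_n$ is admissible, and its hit rate is $\hat H$.*

*Proof.* For this set $h(n)=\hat h_n$, and (A1) is part of (3). Exchanging the sums in (1) and (2) gives $\sum_n o_n\lambda^r_n=\hat H=1-\sum_n\mu_n$. Equation (3) reads $o_n=\mu_n(e^{\lambda^r_nt}-1)/\lambda^r_n$. Since $x\le e^x-1\le xe^x$,

$$t\mu_n\le o_n\le t\mu_ne^{\lambda^r_nt}=t(\mu_n+o_n\lambda^r_n).$$

Summing the upper bound over $n$ gives $C\le t$. The lower bound then gives (A2).

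Finally,

$$\frac1{1-h(n,\rho)}=\prod_{m\in B(n,\rho)}\frac1{1-o_m}\ge1+\sum_{m\in B(n,\rho)}o_m.$$

Together with (A2), this yields

$$h(n,\rho)\ge C\sum_{m\in B(n,\rho)}\lambda_m\bigl(1-h(n,\rho)\bigr)\bigl(1-h(m)\bigr).$$

This implies (A3), since $(1-x)(1-y)\ge(1-x-y)^+$ on $[0,1]^2$. ∎

### C. Traffic Served by One Key

We use the Motzkin–Straus theorem [15] in the following form. If a graph has no independent set of more than $\kappa$ vertices, then for all weights $f_n\ge0$,

$$\sum_{(n,m)}f_nf_m\ge\frac1\kappa\Bigl(\sum_nf_n\Bigr)^2,$$

where the sum is over ordered pairs of equal or adjacent vertices.

**Lemma 3.** *Let $g$ be feasible, let $\rho$ be in the support of $R$, and let $V\subseteq B(z,\rho)$. Then*

$$2\sum_{n\in V}\lambda_n\le\sum_{n\in V}\lambda_n\bigl[(\kappa+2)g(n,\rho)+3g(n)\bigr]+\frac{\min\{1,\,3g(z,\rho)\}}{C}.\tag{5}$$

*Proof.* We may assume $V\ne\emptyset$. Put $x=C\sum_{n\in V}\lambda_n$ and $\gamma=g(z,\rho)$, and let $\pi$ be the distribution $\lambda$ conditioned on $V$. Put $w_n=(1-g(n,\rho)-g(n))^+$. Let $\eta$, $\theta$ and $w$ be the $\pi$-averages of $g(n,\rho)$, $g(n)$ and $w_n$, so that $w\ge1-\eta-\theta$. We must show that

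$$\Delta:=x\bigl[2-(\kappa+2)\eta-3\theta\bigr]\le\min\{1,3\gamma\}.$$

For all $n$ and $m$,

$$\bigl(1-g(n,\rho)-g(m)\bigr)^++\bigl(1-g(m,\rho)-g(n)\bigr)^+\ge2w_nw_m.$$

This is trivial if $w_nw_m=0$. Otherwise the left side is at least $w_n+w_m$, and $w_n,w_m\le1$. We average (4) over $n\in V$, keep only the terms with $m\in V$, and apply the Motzkin–Straus theorem:

$$\eta\ge x\sum_{\substack{n,m\in V\\ \mathrm{dis}(n,m)\le\rho}}\pi_nw_n\,\pi_mw_m\ge\frac{xw^2}{\kappa}.\tag{6}$$

Constraint (4) at $z$ gives $\gamma\ge x(1-\gamma-\theta)$, that is,

$$x(1-\theta)\le(1+x)\gamma.\tag{7}$$

By (6), $\Delta\le2xw-x^2w^2-x\theta\le1-x\theta$. In particular $\Delta\le1$.

If $x\ge1$, then $\Delta\le1-\theta\le2\gamma$ by (7).

If $x<1$, we use $w^2\ge2w-1$ in (6) to get $\kappa\eta\ge x(1-2\eta-2\theta)$. Hence

$$\Delta\le x\bigl[2-x-2(1-x)\eta-(3-2x)\theta\bigr]\le x(2-x)(1-\theta).$$

By (7), this is at most $(2-x)(1+x)\gamma\le\frac94\gamma$. ∎

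*Proof of Theorem 1.* By Lemmas 1 and 2, it suffices to consider an admissible set $S$. Condition (A3) gives $L\le H_S$.

Let $g$ attain the minimum $L$, and draw $R$ independently of $S$. For $z\in S$, let $V_z$ be the set of items in $B(z,R)$ whose closest key is $z$. These sets partition the items $n$ for which $S$ meets $B(n,R)$. We apply (5) to each $V_z$, sum over $z\in S$, and take expectations:

$$2H_S\le(\kappa+2)L+3\sum_n\lambda_nh(n)g(n)+\frac1C\sum_zo_z\min\{1,3g(z)\}.$$

In the last sum, split $o_z$ into $C\mu_z$ and $o_z-C\mu_z$. The second part is non-negative by (A2). We bound the minimum by $3g(z)$ on the first part and by $1$ on the second. By (A1), $\sum_z(o_z-C\mu_z)\le CH_S$. The last term is therefore at most

$$3\sum_z\lambda_z(1-h(z))g(z)+H_S.$$

Altogether, $2H_S\le(\kappa+5)L+H_S$. ∎

### D. Benchmarks and Other Policies

None of the three benchmarks of [1] has a guarantee of this kind, even when $\kappa=1$. For $N$ equally popular items that are all neighbours, SIM-LRU has $H=1$, while the estimates "LRU" and "LRU-agg" both equal $C/N$. For the optimal static allocation, take $C=1$, no neighbours, one item of probability $\varepsilon$, and many much rarer items. The allocation has hit rate $\varepsilon$, while $H=\sum_n\lambda_n^2$ is close to $\varepsilon^2$.

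Lemma 1 only needs each miss to insert an item that stays for the next $C$ requests. Theorem 1 therefore also holds for FIFO eviction, and for any rule that selects which key to refresh on a hit.

## IV. Worst-Case Evaluation

In this section the policy is SIM-LRU, the items lie in $\mathbb R^D$ with $D\ge2$, and $d=1$, unless stated otherwise.

**Theorem 2.** *For every $D\ge2$ and $\varepsilon>0$ there are instances with the following properties.*

*(a) $H\ge1-\varepsilon$, while $\hat H\le(1+\varepsilon)/\kappa_D$ at every iterate of the fixed point algorithm and at some solution.*

*(b) $H\le(1+\varepsilon)/\kappa_D$, while $\hat H\ge1-\varepsilon$ at some solution.*

*As $D\to\infty$, there are also instances with the following property.*

*(c) $H=O(\kappa_D^{-1/2})$, while $\hat H\ge\frac12-o(1)$ at every solution.*

*Each instance has a unique stationary distribution and at least one solution.*

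We write $\kappa=\kappa_D\ge5$. A *star* consists of a *centre* and $\kappa$ *leaves*, which are at distance $1$ from the centre and more than $1$ from each other. A *single* is an item with no neighbours. Different pieces of a catalogue are placed far apart. Popularities given as weights are normalized to sum to $1$.

Each catalogue has $C+1$ singles. Requesting $C$ given singles in order leads from every state to the same state. The stationary distribution is therefore unique, and it is supported on full lists that contain no two neighbours. We consider only such states.

Because of the singles, any $C$ items have fewer than $N-C$ neighbours in total. This is the cover condition of [2], under which a solution exists [2, Prop. 5].

### A. Underestimating the Hit Rate

Take $k$ stars, capacity $C=k+3$, the singles, and five more items in a plane:

$$a=(-1.7,0),\quad y=(-0.8,0),\quad b=(0,0),\quad u=(0,0.9),\quad v=(0,-0.9).$$

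Among these five, the pairs of neighbours are $ay$, $yb$, $bu$ and $bv$, and $y$ is closer to $b$ than to $a$. For $0<s<\delta<1$, the weights are as follows.

| Items | Weight | Class |
|---|---|---|
| leaves | $1$ | frequent |
| centres, $a$, $y$ | $\delta$ | frequent |
| $b$, $u$, $v$ | $s^2$ | light |
| singles | $s^5$ | single |

Let $Z$ consist of $a$ and the $k$ centres. A state is *locked* if it contains $Z$, and *fresh* if $Z$ fills its first $k+1$ positions. In a locked state, every request for a frequent item is a hit.

The five extra items make locked states last. Once $b$ replaces $u$ and $v$, it is refreshed by the requests for $y$, and the slot it has freed absorbs the remaining misses.

**Lemma 4.** *For fixed $k$ and $\delta$, $H\to1$ as $s\to0$.*

*Proof.* Implied constants may depend on $k$, $\kappa$ and $\delta$.

*a) Reaching a fresh state.* We show that from every state, some request sequence of bounded length and probability $\Omega(s^9)$ leads to a fresh state.

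Suppose first that $b$ is not cached. Request one leaf from each of the stars $1,\dots,k$ in order, then a single, then $u$ and $v$. These requests use $C$ distinct keys, which now form the cache. Next request $a$ and the centres $1,\dots,k$. The request for $a$ misses and evicts the key in star $1$. The request for centre $j$ then misses and evicts the key in star $j+1$, or the single when $j=k$. The resulting state is fresh.

If $b$ and all the centres are cached, then $y$ is not. Requesting the centres and then $a$ gives a fresh state.

If $b$ is cached and some centre is not, request all the leaves of that star, one leaf of every other star, and $a$. This uses $\kappa+k\ge C$ distinct keys other than $b$. So $b$ is evicted, and the first case applies.

The mean time to reach a fresh state is therefore $O(s^{-9})$.

*b) Typical request sequences.* Start from a fresh state at time $0$. Put

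$$M=\lceil s^{-9.5}\rceil,\qquad M_1=\lceil s^{-8.5}\rceil,\qquad\ell=\lceil s^{-0.1}\rceil.$$

A *window* is a block of $\ell$ consecutive requests among the first $M$. Fix two distinct singles $n_1$ and $n_2$, and consider four events.

- **(E1)** Every window contains a request for each frequent item.
- **(E2)** No window contains two requests for singles.
- **(E3)** No window within the first $M_1$ requests contains a request for a single and two requests for light items.
- **(E4)** After the requests for frequent items are deleted from requests $\ell+1,\dots,M_1$, the pattern $n_1,n_2,b$ appears consecutively.

The first three events fail with probabilities $O(Me^{-\Omega(\ell)})$, $O(M\ell s^{10})$ and $O(M_1\ell^2s^9)$, all of which tend to $0$. In (E4), $\Omega(s^{-6.5})$ requests remain with probability tending to $1$. Disjoint triples of them match the pattern independently, each with probability $\Omega(s^6)$. So all four events hold with probability $1-o(1)$.

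*c) Staying locked.* We show that on these events the cache is locked up to time $M$.

Suppose that the first eviction of a key $z\in Z$ occurs at time $j\le M$. The cache after request $j$ has at least three keys outside $Z$. None of them is a neighbour of an item of $Z$, so each is light or single. Each was used more recently than $z$. These uses all lie in one window: by (E1) if $j\ge\ell$, and because the initial state is fresh if $j<\ell$.

If $b$ is cached after request $j$, then $u$ and $v$ are not. Two of the keys are then singles, which contradicts (E2).

If $b$ is not cached, (E2) forces the three keys to be $u$, $v$ and a single. Only requests for light items can use $u$ or $v$, so (E3) gives $j>M_1$. The cache is thus locked up to time $M_1$.

Next, $b$ is cached at some time in $(\ell,M_1]$. To see this, consider the pattern in (E4), and suppose that $b$ is absent from the request for $n_1$ until the request for $b$. During this period, requests for frequent items use only keys of $Z$. The other two keys are therefore $n_1$ and $n_2$ when $b$ is requested, so $b$ is inserted.

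Consider the first eviction from $Z\cup\{b\}$ after that time, and suppose it occurs by time $M$. We have already excluded the eviction of a key of $Z$ while $b$ stays cached, so the evicted key is $b$. In the window ending at this eviction, $b$ was used: either it was inserted, or it was present throughout and served the request for $y$ given by (E1). After the eviction, the two keys outside $Z$ are singles, since they are not neighbours of any item of $Z\cup\{b\}$. Both were used after $b$, which contradicts (E2).

*d) Computing the hit rate.* Divide time into cycles, each made of the wait for a fresh state and the following $M$ requests. Each cycle has length at least $M$. Whatever its initial state, its mean number of unlocked steps is $O(s^{-9})+o(M)=o(M)$. The stationary probability of being locked therefore tends to $1$. So does the total probability of the frequent items. ∎

Let $\zeta$ be the total probability of the items that are not leaves. For fixed $k$ we have $\zeta=O(\delta)$, uniformly in $s<\delta$.

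*Proof of Theorem 2(a).* Put $t^*=4k\kappa C/(k\kappa-C)$, and take $\delta$ so small that $\zeta e^{t^*}\le1/2$. Consider the compact convex set

$$K=\Bigl\{o\in[0,1)^I:\ \sum_no_n=C,\quad\frac{o_n}{1-o_n}\le\lambda_ne^{t^*}\text{ for all }n\Bigr\}.$$

Let $o\in K$. Each centre has occupancy at most $1/2$, so each leaf has $\lambda^e_n\ge1/(4k\kappa)$.

Let $t$ be the characteristic time that defines $G(o)$. In $G(o)$, each leaf has odds at least $t/(4k\kappa)$, and some leaf has occupancy at most $C/(k\kappa)$. Hence $t\le t^*$. Since $\lambda^e_n\le\lambda_n$ and $\lambda^r_n\le1$, the odds of each item $n$ are at most $\lambda_n(e^{t^*}-1)$. Thus $G(K)\subseteq K$.

The same argument, with $\lambda^e_n=\lambda^r_n=\lambda_n$, shows that the LRU occupancies lie in $K$. Every iterate therefore lies in $K$. Since $G$ is continuous, Brouwer's theorem also gives a solution in $K$.

For a leaf, $\hat h_n$ is at most the sum of its own occupancy and that of its centre. So on $K$,

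$$\hat H\le\frac{k+3}{k\kappa}+\zeta e^{t^*}+\zeta.$$

It remains to choose $k$ large, then $\delta$ small, and then $s$ small according to Lemma 4. ∎

### B. Overestimating the Hit Rate

**Lemma 5.** *Suppose that a catalogue contains $k$ stars, all of whose leaves are equally popular. Let the centres have total probability $p$, let the items that are not leaves have total probability $\zeta$, and let each single have probability at least $\nu$. Then*

$$H\le\frac C{k\kappa}+\zeta+\frac{Cp}{\nu^C}.$$

*Proof.* Read the past requests backwards in blocks of $C$. With probability at least $\nu^C$, a block consists of $C$ distinct singles, and then it removes every centre. A cached centre must have been requested after the most recent such block. This has probability at most $\sum_{j\ge0}(1-\nu^C)^jCp=Cp/\nu^C$. When no centre is cached, at most $C$ leaves can be hit. ∎

*Proof of Theorem 2(b).* Take $k$ stars, $C=k+1$, and the singles. Give weight $\sigma$ to each leaf and $e^{-\sigma/2}$ to each centre, and let $\sigma\to\infty$. Equations (3) are unchanged when all rates are multiplied by a constant and $t$ is divided by it. We may therefore use the weights as rates and look for a solution with $t=1$.

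Consider one star, with centre $c$, and the box of occupancies

$$1-e^{-5\sigma/4}\le o_c\le1,\qquad0\le o_i\le e^{-\sigma/8}\quad\text{for each leaf }i.$$

We use the product form of $\lambda^e_n$, which is defined on the whole box.

A leaf has $\lambda^e_i\le\sigma e^{-5\sigma/4}$ and $\sigma\le\lambda^r_i\le\sigma+1$. The odds prescribed for it by (3) are at most $e^{1-\sigma/4}$.

The centre has $\lambda^e_c\sim e^{-\sigma/2}$ and $\lambda^r_c=\kappa\sigma+o(1)$, uniformly on the box. Its prescribed odds are $(1+o(1))e^{(\kappa-1/2)\sigma}/(\kappa\sigma)$.

For large $\sigma$, the prescribed occupancies lie in the box again, and Brouwer's theorem gives a fixed point. We use it in every star. The stars then have total occupancy $k+o(1)$.

A single of weight $\nu_0$ has occupancy $1-e^{-\nu_0}$. We choose the common weight $\nu_0$ of the singles so that all occupancies sum to $C$, which gives $\nu_0\to\ln(1+1/C)$. We now have a solution. Since $o_c\to1$ and $\zeta\to0$, it satisfies $\hat H\to1$.

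After normalization, $\nu=\Theta(1/\sigma)$ and $p=O(e^{-\sigma/2})$. Lemma 5 gives $H\le(k+1)/(k\kappa)+o(1)$. We choose $k$ large and then $\sigma$ large. ∎

*Proof of Theorem 2(c).* Take one star, $C=\lfloor\sqrt\kappa/10\rfloor$, and the singles. The centre $c$ has probability $p=1/C$, and the singles share probability $1/C$ equally. Each leaf has probability $\lambda_0=\Lambda/\kappa$, where $\Lambda=1-2/C$.

*a) The cache.* The star holds a key exactly when fewer than $C$ distinct singles have been requested since the last request for one of its items. This condition does not depend on which items of the star were requested. If $c$ is cached, it was inserted by the last request for the star that found the star empty. That request is for $c$ with probability $p/(p+\Lambda)$. Hence

$$H\le\frac p{p+\Lambda}+\frac2C+C\lambda_0=O(\kappa^{-1/2}).$$

*b) The approximation.* Suppose that a solution has $o_c\le1/2$. Number the leaves in their order of closeness to $c$, and put $\omega_i=o_i/(1-o_i)$. For leaf $i$,

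$$\lambda^e_i=\lambda_0(1-o_c),\qquad\lambda^r_i=\lambda_0+p(1-o_c)\prod_{j<i}(1-o_j).$$

Summing over the leaves, $\sum_io_i\lambda^r_i\le\lambda_0C+p$.

Every leaf has $\omega_i\ge\lambda_0t/2$, and some leaf has $o_i\le C/\kappa$. With Lemma 2, this gives $C\le t\le(2+o(1))C$. It follows that $\lambda^r_it=O(1)$ and $\omega_i=O(C/\kappa)$. In particular, $\omega_i\le2o_i$ for large $\kappa$.

Applying $x/(e^x-1)\ge1-x/2$ in (3), we get $\omega_i\le t\lambda^e_i+to_i\lambda^r_i$. Therefore

$$\sum_i\omega_i\le t\bigl[(1-o_c)\Lambda+\lambda_0C+p\bigr].$$

For the centre, $\lambda^e_c\ge p\exp(-\sum_i\omega_i)$ and $p+\Lambda-\lambda_0C\le\lambda^r_c\le1$. Since $\lambda^r_ct\to\infty$, equation (3) gives

$$\frac{o_c}{1-o_c}\ge(1-o(1))\,p\exp\bigl(o_c\Lambda t-2\lambda_0Ct\bigr).$$

Here $2\lambda_0Ct\le0.04+o(1)$. Using $e^x\ge ex$ and $pt\ge1$, the right side is at least $(e^{0.96}-o(1))\,o_c$. The left side is at most $2o_c$, and $o_c>0$. Since $e^{0.96}>2$, this is a contradiction for large $\kappa$.

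So every solution has $o_c>1/2$, and hence $\hat H\ge\Lambda/2$. ∎

### C. Estimating the Hit Rate from a Trace

In practice the popularities are measured, as they are for the Amazon workload in [1]. An *estimator* is any function $X$, possibly randomized, of a trace of $r$ independent requests. It knows the catalogue, the policy and the capacity, and its running time is unrestricted. It *achieves factor $\alpha$* if, for every popularity vector and every stationary distribution,

$$\Pr(H/\alpha\le X\le\alpha H)\ge2/3.$$

**Theorem 3.**

*(a) Consider RND-LRU under the assumptions of Sec. II-B, and let $\tilde\lambda$ be the empirical frequencies of the trace. For $0<\varepsilon\le1$ and $r\ge1296N^3/\varepsilon^2$, the estimator $\sqrt{\kappa+5}\,L(\tilde\lambda)$ achieves factor $(1+\varepsilon)\sqrt{\kappa+5}$.*

*(b) For every $D\ge2$ and $\alpha<\sqrt{\kappa_D}$, there are a catalogue in $\mathbb R^D$ and a capacity for which no estimator of the SIM-LRU hit rate achieves factor $\alpha$, whatever the length $r$.*

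*Proof.* (a) The program (4) is defined for all probability vectors, including those with zero entries. Let $g$ be optimal for $\lambda$, let $\lambda'$ be another vector, and put $\xi=\|\lambda-\lambda'\|_1$.

The function $g'=\min\{1,g+C\xi\}$ is feasible for $\lambda'$. Indeed, replacing $(\lambda,g)$ by $(\lambda',g')$ raises the right side of (4) by at most $C\xi$, and that side vanishes where $g'=1$. The objective rises by at most $(C+1)\xi$. By symmetry,

$$|L(\lambda)-L(\lambda')|\le(C+1)\|\lambda-\lambda'\|_1.$$

Keeping only the term $m=n$ in (4) and averaging over $R$ gives $g(n)\ge C\lambda_n/(1+2C\lambda_n)$. By the Cauchy–Schwarz inequality, $L\ge C/(N+2C)$. Since $\mathbb E\|\tilde\lambda-\lambda\|_1\le\sqrt{N/r}$,

$$\mathbb E\left|\frac{L(\tilde\lambda)}{L(\lambda)}-1\right|\le6N\sqrt{N/r}\le\frac\varepsilon6.$$

By Markov's inequality, with probability at least $2/3$ the ratio is within $\varepsilon/2$ of $1$. It then lies between $1/(1+\varepsilon)$ and $1+\varepsilon$, and Theorem 1 completes the proof.

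(b) Choose $\varepsilon>0$ with $\alpha^2(1+\varepsilon)/\kappa_D<1-\varepsilon$. Take the catalogue and the capacity of Sec. IV-A, with $3/k<\varepsilon/2$.

Given $r$, choose $\delta<1/(3r)$ so small that $\zeta<\varepsilon/(4\kappa_D)$ for all $s<\delta$. By Lemma 4, a small enough $s$ gives a popularity vector $\lambda$ with $H(\lambda)\ge1-\varepsilon$.

Now decrease the weight of the centres, keeping the other weights fixed. By Lemma 5, a small enough positive weight gives a vector $\lambda'$ with $H(\lambda')\le(1+\varepsilon)/\kappa_D$.

No number is within a factor $\alpha$ of both hit rates. The total variation distance between $\lambda$ and $\lambda'$ is at most the probability of the centres under $\lambda$, which is at most $\delta$. The two distributions of the trace are therefore at distance at most $r\delta<1/3$. No estimator can succeed with probability $2/3$ under both. ∎

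## V. Conclusion

Under the IRM and for items in $\mathbb R^D$ with $D\ge2$, the worst-case ratio between a solution of the TTL equations and the stationary hit rate lies between $\kappa_D$ and $\kappa_D+5$, in each direction. The best factor achievable from a trace lies between the square roots of these two numbers. This limit applies to every refinement of the approximation that uses measured popularities, including the exclusion of neighbouring keys proposed in [1].

These are worst-case statements, and they do not explain the much smaller errors observed in [1] and [2]. Lemma 4 relies on very rare requests, so its effect appears only after a long time.

Two questions remain open. The first is whether the additive constant $5$ can be removed. The second is how much the fixed point algorithm itself can overestimate when it converges. Our results place that factor between $\Omega(\sqrt{\kappa_D})$ and $\kappa_D+5$.
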